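# Weakly Monotone Variational Inequalities under Lower Hemicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under compactness and openness conditions, Ding solved the generalized vector quasi-variational-like inequality problem (GVQVLIP) for monotone mappings that are upper or lower hemicontinuous, and for weakly monotone mappings that are upper hemicontinuous. We show that the remaining combination fails. Every infinite-dimensional Banach space contains a compact convex set carrying a weakly monotone mapping whose variational inequality has no solution, although the mapping has compact convex values, has relatively compact range, and is lower semicontinuous on every finite-dimensional section. A second example, in Hilbert space, has weakly compact convex values, is lower semicontinuous everywhere, and is weakly monotone with a positive modulus. For bounded mappings and continuous constraints on a compact convex subset of a Banach space, we prove that a solution does exist when the closure of the Minty set is finite-dimensional.

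**Keywords**—Generalized vector quasi-variational-like inequality, Weakly monotone mapping, Lower hemicontinuity, Hilbert cube, Covering dimension.

## 1. INTRODUCTION

Vector variational inequalities go back to Giannessi [1]. In the scalar theory, Shih and Tan [2,3] treated monotone set-valued mappings that are lower or upper semicontinuous along line segments, and Chowdhury and Tan [4] relaxed semicontinuity to hemicontinuity. Weak monotonicity appears as semi-monotonicity in Bae, Kim and Tan [5], and in vector form in Konnov and Yao [6]. Up to sign, it is the relaxed one-sided Lipschitz condition with constant zero. Rieger and Weth [7] studied relaxed one-sided Lipschitz inclusions in Hilbert spaces under upper continuity assumptions.

Ding [8] proved three existence theorems for the (GVQVLIP). They cover three of the four combinations of these hypotheses.

| Along line segments | Monotone | Weakly monotone |
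|---|---|---|
| upper hemicontinuous | [8, Theorem 3.1] | [8, Theorem 3.2] |
| lower hemicontinuous | [8, Theorem 3.3] | this paper |

We know of no earlier theorem or counterexample for the fourth combination. We show that its outcome depends on dimension.

Our main result, Theorem 3.1, gives an unsolvable problem on a compact convex subset of any infinite-dimensional Banach space. It uses the kernel $y-x$, a fixed constraint set, and a mapping with compact convex values and relatively compact range. Theorem 3.2 shows that, for weakly compact domains and values in Hilbert space, even lower semicontinuity at every point and a positive modulus of weak monotonicity are insufficient.

Theorem 4.1 locates the obstruction. For bounded mappings and continuous constraints on a compact convex subset of a Banach space, solvability can fail only if the closure of the Minty set has infinite covering dimension. Thus, for bounded mappings on fixed compact convex sets, the fourth existence theorem holds in a Banach space exactly when that space is finite-dimensional.

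## 2. PRELIMINARIES

Throughout, $E$ is a real Banach space, $F$ is a real Hausdorff topological vector space, and $2^Y$ is the family of nonempty subsets of $Y$. The space $L(E,F)$ of continuous linear mappings carries the $\sigma$-topology of pointwise convergence and the $\delta$-topology of uniform convergence on bounded sets. Unless stated otherwise, $E$ and $E^*$ have their norm topologies. We write $r^+=\max\{r,0\}$.

Let $X\subset E$ be nonempty and convex, and let $T:X\to2^{L(E,F)}$, $G:X\to2^X$ and $\eta:X\times X\to E$. For $x\in X$, let $C(x)\subset F$ be a closed pointed convex cone with nonempty interior. Put
$$C_+=\operatorname{co}\bigcup_{x\in X}C(x),\qquad C_+^*=\{f\in F^*:f\ge0\text{ on }C_+\}.$$
Every nonzero $f\in C_+^*$ is positive on each $\operatorname{int}C(x)$. The (GVQVLIP) asks for $\hat x\in G(\hat x)$ such that
$$\forall y\in G(\hat x),\quad\exists u\in T(\hat x):\quad\langle u,\eta(y,\hat x)\rangle\notin-\operatorname{int}C(\hat x).\tag{1}$$
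The solution is *strong* if one $u$ serves for all $y$.

**Special Case.** If $F=\mathbb R$, $C(x)=[0,\infty)$, $G(x)=X$ and $\eta(y,x)=y-x$, the problem is to find $\hat x\in X$ such that
$$\forall y\in X,\quad\exists u\in T(\hat x):\quad\langle u,y-\hat x\rangle\ge0.\tag{2}$$

**DEFINITION 2.1.** (See [8].) Let $D\subset F$ be a convex cone. The mapping $T$ is *weakly $D$-$\eta$-monotone* if, for all $x,y\in X$ and $u\in T(x)$, some $v\in T(y)$ satisfies
$$\langle v-u,\eta(y,x)\rangle\in D.$$
It is *$D$-$\eta$-monotone* if every $v\in T(y)$ does. In the setting of (2) we simply say *weakly monotone* and *monotone*.

**DEFINITION 2.2.** (See [4,8].) The mapping $T$ is *lower hemicontinuous along line segments* if, for all $f\in F^*$ and $z\in E$, the function $x\mapsto\sup_{u\in T(x)}f(\langle u,z\rangle)$ is lower semicontinuous on every line segment in $X$.

A mapping $T:X\to2^{E^*}$ that is lower semicontinuous on every segment has this property, because the sets $\{u:\langle u,z\rangle>r\}$ are open.

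We use three classical results.

**LEMMA 2.1.** (Michael [9].) *A lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection through each point of its graph.*

**LEMMA 2.2.** (Dugundji [10].) *A continuous mapping from a nonempty closed subset of a metric space into a convex subset $Y$ of a normed space extends continuously to the whole space, with values in $Y$.*

**LEMMA 2.3.** (Kneser [11].) *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space and $Y$ a nonempty convex set. If $\phi:K\times Y\to\mathbb R$ is lower semicontinuous and convex in its first argument and concave in its second, then $\min_K\sup_Y\phi=\sup_Y\min_K\phi$.*

The next lemma is a special case of Uspenskij's selection theorem [12]. We include a direct proof.

**LEMMA 2.4.** *Let $N$ be a nonempty compact metric space of finite covering dimension and $Y$ a convex subset of a normed space. If $W:N\to2^Y$ has star-shaped values and its graph is open in $N\times Y$, then $W$ has a continuous selection.*

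**PROOF.** Let $n=\dim N$, and let $W(x)$ be star-shaped about $c_x$. We construct finite open covers $\mathcal U_0,\dots,\mathcal U_n$ of $N$. Each member $U$ comes with a point $c_U$ and a compact set $K_U\ni c_U$ such that:

1. $K_U\subset W(z)$ for all $z\in\overline U$;
2. if $U\in\mathcal U_k$ meets $U'\in\mathcal U_{k-1}$, then $K_U$ contains every segment from $c_U$ to a point of $K_{U'}$.

Start with $\mathcal U_{-1}=\emptyset$. Given $\mathcal U_{k-1}$ and $x\in N$, let $K_x$ consist of $c_x$ and all segments from $c_x$ to the sets $K_{U'}$ with $U'\in\mathcal U_{k-1}$ and $x\in\overline{U'}$. This is a compact subset of $W(x)$. Since the graph is open, $x$ has an open neighborhood $U_x$ with $K_x\subset W(z)$ for all $z\in\overline{U_x}$. Shrink $U_x$ so that it misses every $U'\in\mathcal U_{k-1}$ with $x\notin\overline{U'}$. A finite subcover of these neighborhoods is $\mathcal U_k$.

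Choose a finite open cover $V_1,\dots,V_m$ that refines every $\mathcal U_k$ and in which each point belongs to at most $n+1$ members. Let $\pi=(\pi_1,\dots,\pi_m)$ be a subordinate partition of unity. For each nonempty $I$ with $V_I=\bigcap_{i\in I}V_i\ne\emptyset$, choose $U_I\in\mathcal U_{|I|-1}$ containing $V_I$. Let $\Delta_I\subset\mathbb R^m$ be the simplex spanned by the unit vectors with indices in $I$.

Define a continuous mapping $\varphi$ on the union of these simplices by induction on $|I|$. It sends the barycenter of $\Delta_I$ to $c_{U_I}$ and is affine on each segment from the barycenter to the boundary. If $\Delta_{I'}$ is a facet of $\Delta_I$, then $U_I\cap U_{I'}\supset V_I$. Hence $\varphi(\Delta_I)\subset K_{U_I}$ by property 2 and induction. Taking $I=\{i:\pi_i(x)>0\}$, we obtain $\varphi(\pi(x))\in W(x)$ from property 1. ∎

## 3. NONEXISTENCE OF SOLUTIONS TO THE (GVQVLIP)

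We first construct the mapping for Theorem 3.1. It is the closed convex hull of a countable family of continuous monotone mappings, with its values reduced on one face of the domain. The reduction removes every solution but preserves the support function in the directions that weak monotonicity tests. The use of a condition on the tail of a sequence was suggested by Peleg's game without equilibrium [13].

Let $E$ be infinite-dimensional. Choose a biorthogonal system consisting of vectors $a_j$ $(j\ge1)$, $b_j$ $(j\ge0)$ and functionals $a_j^*,b_j^*\in E^*$, scaled so that $\sum\|a_j\|+\sum\|b_j\|<\infty$. Put
$$X=\Big\{x=\sum_{j\ge1}t_ja_j+\sum_{j\ge0}\lambda_jb_j:\ 0\le t_j,\lambda_j\le1\Big\}.$$
This compact convex set is affinely homeomorphic to the Hilbert cube. The symbols $t_j=\langle a_j^*,x\rangle$ and $\lambda_j=\langle b_j^*,x\rangle$ denote the coordinates of the point called $x$.

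For $1\le j<k$, choose positive numbers $p_j,\beta_j,\varepsilon_{jk}$ with
$$p_j(\|a_j^*\|+\|b_j^*\|)\le2^{-j},\qquad\beta_j=2^{-j-2}p_j,\qquad4\varepsilon_{jk}\|a_j^*+ja_k^*\|\le2^{-k}.$$
Put
$$\gamma_{jk}(x)=\big(t_j-j(1-t_k)\big)^+,\qquad\rho_{jk}(s)=\varepsilon_{jk}\big(1-e^{-s/\varepsilon_{jk}}\big).$$
Then $0\le\gamma_{jk}(x)\le t_j$. Define mappings from $X$ to $E^*$ by
$$A(x)=b_0^*-\sum_{i\ge1}\beta_i\Big[\lambda_ia_i^*+\Big(1-\frac1i-t_i\Big)b_i^*\Big],$$
$$A_{jk}(x)=A(x)+p_jb_j^*+4\rho_{jk}(\lambda_0)\gamma_{jk}(x)(a_j^*+ja_k^*)-2\rho_{jk}'(\lambda_0)\gamma_{jk}(x)^2b_0^*,$$
and let
$$S(x)=\overline{\operatorname{co}}\big(\{A(x)\}\cup\{A_{jk}(x):1\le j<k\}\big).$$

Split the face $Z=\{x\in X:\lambda_j=0\text{ for all }j\ge0\}$ into
$$Z_0=\{x\in Z:\limsup_jt_j<1\},\qquad Z_1=\{x\in Z:\limsup_jt_j=1\}.$$
Our mapping is
$$T(x)=\begin{cases}S(x),&x\in X\setminus Z,\\[2pt]\overline{\operatorname{co}}\big(\{A(x)\}\cup\{A_{jk}(x):\gamma_{jk}(x)>0\}\big),&x\in Z_0,\\[2pt]\{A(x)-2b_0^*\},&x\in Z_1.\end{cases}\tag{3}$$

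Since $\rho_{jk}(0)=0$ and $\rho_{jk}'(0)=1$, we have
$$A_{jk}(y)=A(y)+p_jb_j^*-2\gamma_{jk}(y)^2b_0^*,\qquad y\in Z.\tag{4}$$
Consequently,
$$\langle A_{jk}(y)-A(y),y-x\rangle=2\gamma_{jk}(y)^2\lambda_0-p_j\lambda_j,\qquad y\in Z,\ x\in X.\tag{5}$$

**LEMMA 3.1.** *The mappings $A$ and $A_{jk}$ are continuous and monotone. All the sets $S(x)$ lie in one compact subset of $E^*$.*

**PROOF.** The series defining $A$ converges uniformly, which gives continuity. For $x,x'\in X$,
$$\langle A(x')-A(x),x'-x\rangle=-\sum_i\beta_i\big[(\lambda_i'-\lambda_i)(t_i'-t_i)-(t_i'-t_i)(\lambda_i'-\lambda_i)\big]=0.$$

For $A_{jk}$ we use the usual argument for saddle functions [14]. The function $\Lambda(r,s)=2\rho_{jk}(s)(r^+)^2$ is continuously differentiable on $\mathbb R\times[0,1]$, convex in $r$ and concave in $s$. Therefore
$$\Lambda_r(r',s')(r'-r)-\Lambda_s(r',s')(s'-s)\ge\Lambda(r',s)-\Lambda(r,s').$$
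Take $r=t_j-j(1-t_k)$ and $s=\lambda_0$, and let $r',s'$ be the corresponding values for $x'$. Adding the inequality with the two points interchanged gives $\langle A_{jk}(x')-A_{jk}(x),x'-x\rangle\ge0$.

By the choice of the constants, the sets
$$K_1=\{0\}\cup\{p_jb_j^*:j\ge1\},\qquad K_2=\bigcup_{j<k}[0,4\varepsilon_{jk}]\,(a_j^*+ja_k^*)$$
are compact. Every $S(x)$ lies in the closed convex hull of $A(X)+K_1+K_2+[-2,0]b_0^*$, which is compact. ∎

**LEMMA 3.2.**

1. *If $x\in Z_0$, there is $m\ge1$ such that $t_m<1-1/m$ and $\gamma_{jk}(x)=0$ whenever $k>j\ge m$.*
2. *If $x\in Z_1$, then $A(x)-2b_0^*$ is a limit of points $A_{jk}(x)$ with $\gamma_{jk}(x)>0$.*

*In particular, $T(x)$ is a nonempty compact convex subset of $S(x)$ for every $x\in X$.*

**PROOF.** If $x\in Z_0$, choose $m$ with $t_i<1-1/m$ for all $i\ge m$. For $k>j\ge m$ we then have $j(1-t_k)>1\ge t_j$.

If $x\in Z_1$, choose $j_n\to\infty$ with $t_{j_n}\to1$. Then choose $k_n>j_n$ with $j_n(1-t_{k_n})\to0$. We have $\gamma_{j_nk_n}(x)\to1$ and $p_{j_n}b_{j_n}^*\to0$, so (4) gives the second assertion. ∎

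**LEMMA 3.3.** *The mapping $T$ is weakly monotone.*

**PROOF.** Let $x,y\in X$. Since $A$ and all $A_{jk}$ are monotone and $T(x)\subset S(x)$,
$$\langle u,y-x\rangle\le\max_{v\in S(y)}\langle v,y-x\rangle,\qquad u\in T(x).\tag{6}$$
It suffices to show that the maximum is attained in $T(y)$. This is clear if $y\notin Z$.

If $y\in Z_0$, every generator $A_{jk}(y)$ omitted in (3) has $\gamma_{jk}(y)=0$. By (5), its value at $y-x$ does not exceed that of $A(y)\in T(y)$.

If $y\in Z_1$, then (5) shows that every generator of $S(y)$ has value at most
$$\langle A(y),y-x\rangle+2\lambda_0=\langle A(y)-2b_0^*,y-x\rangle.$$
This is the value of the single element of $T(y)$. ∎

**LEMMA 3.4.** *For every finite-dimensional subspace $V$ of $E$, the restriction of $T$ to $X\cap V$ is lower semicontinuous.*

**PROOF.** Let $x_n\to x$ in $X\cap V$, and put
$$\Omega=\{u\in E^*:\operatorname{dist}(u,T(x_n))\to0\}.$$
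This set is closed and convex, and we must prove that $T(x)\subset\Omega$. By splitting the sequence, we may assume that all $x_n$ lie in the same one of the sets $X\setminus Z$, $Z_0$ and $Z_1$.

If they lie in $X\setminus Z$, continuity of the generators gives $\Omega\supset S(x)\supset T(x)$.

If they lie in $Z_0$, then $x\in Z$. The set $\Omega$ contains $A(x)$. Since each $\gamma_{jk}$ is continuous, it also contains every $A_{jk}(x)$ with $\gamma_{jk}(x)>0$. Hence $T(x)\subset\Omega$, by (3) when $x\in Z_0$ and by Lemma 3.2 when $x\in Z_1$.

Finally, suppose they lie in $Z_1$. The function $z\mapsto\limsup_j|\langle a_j^*,z\rangle|$ is a finite seminorm on the finite-dimensional space $\operatorname{span}(X\cap V)$, so it is continuous there. Thus $x\in Z_1$, and continuity of $A$ gives $T(x)\subset\Omega$. ∎

**LEMMA 3.5.** *For every $x\in X$ there is $y\in X$ with $\max_{u\in T(x)}\langle u,y-x\rangle<0$.*

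**PROOF.** If $x\in Z_1$, take $y=x+b_0$. Then $\langle A(x)-2b_0^*,b_0\rangle=-1$.

If $x\in Z_0$, take $y=x+b_m$ with $m$ as in Lemma 3.2. Every generator $A_{jk}(x)$ of $T(x)$ has $j<m$. By (4), every $u\in T(x)$ therefore satisfies
$$\langle u,b_m\rangle=\langle A(x),b_m\rangle=-\beta_m\Big(1-\frac1m-t_m\Big)<0.$$

Now let $x\notin Z$. Put
$$J=\{j\ge1:p_j\lambda_j\ge2\lambda_0\},\qquad y=\sum_{j\in J}a_j\in Z.$$
The right side of (5) is nonpositive for every pair $j<k$. Indeed, $\gamma_{jk}(y)\le1$ if $j\in J$, and $\gamma_{jk}(y)=0$ if $j\notin J$. So (6) gives, for all $u\in T(x)$,
$$\langle u,y-x\rangle\le\langle A(y),y-x\rangle=-\lambda_0+\sum_{i\notin J}\beta_i\Big(1-\frac1i\Big)\lambda_i-\sum_{i\in J}\frac{\beta_i\lambda_i}{i},$$
where the sums run over $i\ge1$. For $i\notin J$ we have $\beta_i\lambda_i\le2^{-i-1}\lambda_0$. Hence
$$\langle u,y-x\rangle\le-\frac{\lambda_0}2-\sum_{i\in J}\frac{\beta_i\lambda_i}{i}.$$
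The right side is negative if $\lambda_0>0$. If $\lambda_0=0$, then $J$ contains every $i\ge1$ and some $\lambda_i$ is positive, so it is again negative. ∎

We can now state the main theorem.

**THEOREM 3.1.** *Let $E$ be an infinite-dimensional Banach space. There are a compact convex set $X\subset E$ and a mapping $T:X\to2^{E^*}$ such that:*

1. *$T$ has compact convex values and $T(X)$ is relatively compact;*
2. *$T$ is weakly monotone;*
3. *$T$ is lower semicontinuous on every finite-dimensional section of $X$, and hence lower hemicontinuous along line segments;*
4. *problem (2) has no solution.*

*Moreover, let $D$ be a closed pointed convex cone with nonempty interior in $F\ne\{0\}$. Put $C(x)=D$, $G(x)=X$ and $\eta(y,x)=y-x$. Then the (GVQVLIP) has no solution for some weakly $D$-$\eta$-monotone mapping that has $\delta$-compact convex values and is lower hemicontinuous along line segments.*

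**PROOF.** Assertions 1–4 follow from Lemmas 3.1–3.5. For the last assertion, fix $e\in\operatorname{int}D$ and replace each $u\in T(x)$ by the operator $z\mapsto\langle u,z\rangle e$. This substitution is linear and continuous from $E^*$ to $(L(E,F),\delta)$, so it preserves compactness and convexity of the values. It turns weak monotonicity into weak $D$-$\eta$-monotonicity. It preserves lower hemicontinuity because $f(\langle u,z\rangle e)=\langle u,f(e)z\rangle$. Negative multiples of $e$ lie in $-\operatorname{int}D$, so Lemma 3.5 excludes every solution. ∎

**REMARK 3.1.** Here $X$ is compact, so the coercivity conditions of [8] hold. The sets required to be open in [8] are unions of open sets, because $G$ is constant and the values of $T$ are bounded. Theorem 3.1 therefore limits the results of [8] in two ways:

1. In [8, Theorem 3.3], monotonicity cannot be replaced by weak monotonicity, even if the values are $\delta$-compact and convex and only the weaker conclusion (1) is sought.
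2. In [8, Theorem 3.2], upper hemicontinuity cannot be replaced by lower hemicontinuity, or even by lower semicontinuity on all finite-dimensional sections.

The next theorem obtains lower semicontinuity at every point, at the price of having only weakly compact values.

**THEOREM 3.2.** *Let $H=\mathbb R\times\ell_2$. There are a closed bounded convex set $K\subset H$ and a lower semicontinuous mapping $\Phi:H\to2^K$ with closed convex values such that $T(x)=x-\Phi(x)$ has the following properties:*

1. *for all $x,x'\in H$ and $u\in T(x)$, there is $v\in T(x')$ with*
$$\langle v-u,x'-x\rangle\ge\tfrac34\|x'-x\|^2;\tag{7}$$
2. *problem (2) has no solution on any closed convex set $X\supset K$.*

**PROOF.** Write $x=(\lambda,t)$. Put $Q=\{q\in\ell_2:q\ge0,\ \|q\|\le1\}$ and $K=[-1,1]\times Q$. For $j\ge1$ let
$$\xi_j=|t_j|+2^{-j},\qquad r_j=\Big(\sum_{i\ge j}\xi_i^2\Big)^{1/2},\qquad c_j(t)=\frac{\xi_j}{4r_j}.$$
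The functions $\xi_j$ and $r_j$ are $1$-Lipschitz in $t$, and $2^{-j}\le\xi_j\le r_j$. Hence $0<c_j\le1/4$ and $c_j$ is $2^j$-Lipschitz. As in the Abel–Dini theorem on series,
$$\sum_{j\ge n}\frac{\xi_j^2}{r_j^2}\ge1\quad\text{for every }n,\qquad\sum_j\frac{\xi_j^2}{r_j}\le2\sum_j(r_j-r_{j+1})=2r_1.$$
Since $r_1<2$ on $Q$, it follows that
$$\sum_jc_j(t)^2=\infty\quad(t\in\ell_2),\qquad\sum_jc_j(t)t_j<1\quad(t\in Q).\tag{8}$$

For $\lambda>0$ and $q\in Q$, define
$$\theta(x,q)=\min\Big\{1,\ -1+\sum_j\big(c_j(t)-8^j\lambda\big)^+q_j\Big\}.$$
The sum is locally finite on $\{\lambda>0\}$. Thus $\theta$ is continuous, is concave in $q$, and takes values in $[-1,1]$. Put
$$\Phi(x)=\begin{cases}\{(\tau,q):q\in Q,\ -1\le\tau\le\theta(x,q)\},&\lambda>0,\\ \{1\}\times Q,&\lambda\le0.\end{cases}$$
These are nonempty closed convex subsets of $K$.

Lower semicontinuity is clear where $\lambda<0$ and follows from continuity of $\theta$ where $\lambda>0$. Let $\lambda=0$, $q\in Q$ and $0<\epsilon<1$. By (8), there are $n$ and $\bar q\in Q$ with $\epsilon\sum_{j\le n}c_j(t)\bar q_j>2$. Put $q'=(1-\epsilon)q+\epsilon\bar q$. For all $x'=(\lambda',t')$ near $x$,
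$$\sum_{j\le n}\big(c_j(t')-8^j\lambda'\big)^+q_j'>2,$$
and so $(1,q')\in\Phi(x')$. Since $\|q'-q\|\le2\epsilon$, the mapping $\Phi$ is lower semicontinuous at $x$.

To prove (7), let $(\tau,q)\in\Phi(x)$. It suffices to find $(\tau',q)\in\Phi(x')$ with
$$(\tau'-\tau)(\lambda'-\lambda)\le\tfrac14\|t'-t\|^2.\tag{9}$$
If $\lambda'\le0$, take $\tau'=1$. If $\lambda'>0$ and $\lambda'\ge\lambda$, take $\tau'=-1$. In both cases the left side of (9) is nonpositive. If $0<\lambda'<\lambda$, take $\tau'=\theta(x',q)$ and put $d=\lambda-\lambda'$, $s=\|t'-t\|$. Then
$$d(\tau-\tau')\le\sum_jd\,(2^js-8^jd)^+\le\sum_j\frac{4^js^2}{4\cdot8^j}=\frac{s^2}4,$$
which is (9).

Finally, $\Phi$ has no fixed point. This is clear for $\lambda\le0$. A fixed point with $\lambda>0$ would satisfy $t\in Q$ and $\lambda\le\theta(x,t)<0$, by (8). Given $x\in X$, let $y$ be the point of $\Phi(x)$ nearest to $x$. Then $y\in X$, and
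$$\langle x-z,y-x\rangle\le-\|y-x\|^2<0,\qquad z\in\Phi(x).$$
Thus $x$ does not solve (2). ∎

**REMARK 3.2.** With the weak topology on $H$ and $X=K$, Theorem 3.2 falls within the setting of [8], with a compact domain and $\sigma$-compact values. Without any monotonicity, unsolvable problems on the Hilbert ball have been known since Kakutani's fixed point free mapping [15]. The point of Theorem 3.2 is that (7) holds.

**REMARK 3.3.** The features of the two examples cannot be combined. Recall that (2) is solvable for every continuous single-valued mapping on a compact convex set [16].

1. In Theorem 3.1, $T$ cannot be lower semicontinuous on all of $X$, since Lemma 2.1 would then give a continuous selection.
2. On a nonempty closed bounded convex set $X\subset H$, problem (2) is solvable if $T$ is lower semicontinuous, satisfies (7), and has norm compact convex values. Indeed, take a continuous selection $s$. For each polytope $P\subset X$, let $x_P$ solve the problem for $s$ on $P$. Order the polytopes by inclusion and pass to a subnet converging weakly to some $\bar x$. Once $\bar x\in P$, inequality (7) gives
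$$\tfrac34\|\bar x-x_P\|^2\le\max_{v\in T(\bar x)}\langle v,\bar x-x_P\rangle.$$
The right side tends to zero because $T(\bar x)$ is compact. So the subnet converges in norm, and $\bar x$ solves (2).

## 4. EXISTENCE OF SOLUTIONS TO THE (GVQVLIP)

In this section we assume the following.

**(H)** The set $X\subset E$ is nonempty, compact and convex. The mapping $\eta$ is continuous and affine in its first argument, and $\eta(x,x)=0$ for all $x$. The mapping $T:X\to2^{L(E,F)}$ is weakly $C_+$-$\eta$-monotone and lower hemicontinuous along line segments. There is $f\in C_+^*\setminus\{0\}$ with
$$R:=\sup\{\|f\circ u\|:u\in T(X)\}<\infty.$$

Put $h(x,z)=\sup_{u\in T(x)}f(\langle u,z\rangle)$. This function is positively homogeneous and $R$-Lipschitz in $z$. Weak monotonicity gives
$$h(x,\eta(y,x))\le h(y,\eta(y,x)),\qquad x,y\in X.\tag{10}$$

**LEMMA 4.1.** *Under (H), the function $g(x,y)=h(x,-\eta(y,x))$ is lower semicontinuous on $X\times X$.*

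**PROOF.** Fix $x,y\in X$ and $0<t<1$. Put $w=(1-t)x+ty$ and $\kappa=(1-t)/t$. Since $\eta(w,w)=0$, we have $\kappa\eta(x,w)=-\eta(y,w)$. By (10),
$$h(x',\kappa\eta(x',w))\ge h(w,\kappa\eta(x',w)),\qquad x'\in X.$$
Using the Lipschitz bound on both sides, we obtain
$$g(x',y')\ge h(w,-\eta(y',x'))-2R\|\kappa\eta(x',w)+\eta(y',x')\|.$$
Therefore
$$\liminf_{(x',y')\to(x,y)}g(x',y')\ge h(w,-\eta(y,x))-2R\|\eta(y,x)-\eta(y,w)\|.$$
Let $t\to0$. By lower hemicontinuity on the segment $[x,y]$, the lower limit of the right side is at least $g(x,y)$. ∎

**THEOREM 4.1.** *Assume (H), and let $G:X\to2^X$ be upper and lower semicontinuous with closed convex values. Suppose that the closure of the Minty set*
$$M=\{x\in X:\ x\in G(x),\ h(y,\eta(y,x))\ge0\text{ for all }y\in G(x)\}$$
*has finite covering dimension, as it does whenever $X$ is finite-dimensional. Then the (GVQVLIP) has a solution $\hat x$, which is strong if $T(\hat x)$ is $\sigma$-compact and convex.*

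**PROOF.** The set $N=\{x\in X:x\in G(x)\}$ is closed and contains $\overline M$. We claim that some $\hat x\in N$ satisfies
$$\forall y\in G(\hat x),\quad\exists u\in T(\hat x):\quad f(\langle u,\eta(y,\hat x)\rangle)\ge0.\tag{11}$$
Suppose not. Let $Y$ be the convex set of continuous selections of $G$, with the uniform norm. By Lemma 2.1, for each $x\in N$ there is $s_x\in Y$ such that
$$f(\langle u,\eta(s_x(x),x)\rangle)<0\qquad\text{for all }u\in T(x).\tag{12}$$

For $x\in\overline M$, put
$$W(x)=\{s\in Y:g(x,s(x))>0\}.$$
The graph of $W$ is open by Lemma 4.1, and $s_x\in W(x)$. If $s\in W(x)$, some $u\in T(x)$ satisfies $f(\langle u,\eta(s(x),x)\rangle)<0$. By (12), the same $u$ serves for every point of the segment $[s_x,s]$. Thus $W(x)$ is star-shaped about $s_x$.

Lemmas 2.4 and 2.2 give a continuous mapping $\omega:X\to Y$ with $\omega(x)\in W(x)$ on $\overline M$. Put $s_0(x)=\omega(x)(x)$. Then $s_0\in Y$, and
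$$U_0=\{x\in X:g(x,s_0(x))>0\}$$
is an open set containing $\overline M$. If $M$ is empty, take any $s_0\in Y$ instead.

Let $x\in N\setminus U_0$. Since $x\notin M$, there is $y\in G(x)$ with $h(y,\eta(y,x))<0$. Choose $s\in Y$ with $s(x)=y$. By (10),
$$h(z,\eta(s(z),z))\le h(y,\eta(y,z))+R\|\eta(s(z),z)-\eta(y,z)\|,$$
and the right side is negative for $z$ near $x$. By compactness, there are open sets $U_1,\dots,U_m$ covering $N\setminus U_0$ and selections $s_1,\dots,s_m\in Y$ such that
$$h(z,\eta(s_i(z),z))<0,\qquad z\in U_i,\quad1\le i\le m.\tag{13}$$

Put $U_{m+1}=X\setminus N$ and $s_{m+1}=s_0$. Let $\pi_0,\dots,\pi_{m+1}$ be a partition of unity subordinate to $U_0,\dots,U_{m+1}$. The mapping $\sum_i\pi_is_i$ is a continuous selection of $G$. By Schauder's theorem it has a fixed point $\bar x$. Then $\bar x\in N$, so $\pi_{m+1}(\bar x)=0$.

If $\pi_0(\bar x)>0$, choose $u\in T(\bar x)$ with $f(\langle u,\eta(s_0(\bar x),\bar x)\rangle)<0$. Otherwise choose any $u\in T(\bar x)$. Together with (13), this gives
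$$0=f(\langle u,\eta(\bar x,\bar x)\rangle)=\sum_{i=0}^m\pi_i(\bar x)\,f(\langle u,\eta(s_i(\bar x),\bar x)\rangle)<0.$$
This contradiction proves (11). Since $f$ is negative on $-\operatorname{int}C(\hat x)$, the point $\hat x$ solves (1).

If $T(\hat x)$ is $\sigma$-compact and convex, apply Lemma 2.3 to $\phi(u,y)=-f(\langle u,\eta(y,\hat x)\rangle)$ on $T(\hat x)\times G(\hat x)$. It yields one $u$ that satisfies the inequality in (11) for all $y$. ∎

**REMARK 4.1.** Compared with [8, Theorem 3.3], Theorem 4.1 needs only weak monotonicity and no openness condition. It assumes more about $E$, $X$, $G$, $\eta$ and the size of $T$, and its conclusion concerns some element of $T(\hat x)$ rather than all of them. Theorem 3.1 shows that its dimension hypothesis cannot be omitted.

Theorems 3.1 and 4.1 together give the following characterization.

**COROLLARY 4.1.** *For a Banach space $E$, the following are equivalent:*

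1. *$E$ is finite-dimensional.*
2. *Problem (2) is solvable whenever $X\subset E$ is nonempty, compact and convex, and $T:X\to2^{E^*}$ has bounded range, is weakly monotone, and is lower hemicontinuous along line segments.*

*The equivalence remains true if $T$ is also required to have compact convex values and relatively compact range.*

Finally, the openness conditions of [8] cannot replace the lower semicontinuity of $G$ in Theorem 4.1, even on an interval.

**EXAMPLE 4.1.** Let $E=F=\mathbb R$, $X=[-1,1]$, $C(x)=[0,\infty)$ and $\eta(y,x)=y-x$. Put
$$T(x)=\begin{cases}[-1,1],&x<0,\\ \{1\},&x\ge0,\end{cases}\qquad G(x)=\begin{cases}\{x/2\},&x\ne0,\\ X,&x=0.\end{cases}$$
The mapping $T$ is lower semicontinuous. It is weakly monotone because $\min T$ and $\max T$ are nondecreasing. The mapping $G$ is upper semicontinuous with compact convex values. The two sets required to be open in [8] are
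$$\Big\{x:\sup_{y\in G(x)}\sup_{v\in T(y)}v(x-y)>0\Big\}=X,\qquad\Big\{x:\sup_{y\in G(x)}\inf_{v\in T(y)}v(x-y)>0\Big\}=(0,1],$$
and both are open in $X$. However, the only fixed point of $G$ is $0$, and (1) fails there for $y=-1$.
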